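# Estimation of Systemic Shortfall Risk without Curvature Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate shortfall risk measure (MSRM) is the least capital that secures a financial system when it is distributed before losses are aggregated. The known central limit theorem for its estimation by stochastic algorithms needs a box containing the solution, a unique allocation and a nondegenerate Hessian. We construct two one-pass estimators that need no box and no curvature. The first estimates the risk measure. After studentization it is asymptotically normal at rate $\sqrt n$ as soon as an allocation exists and the loss has finite, nonzero variance. It needs neither smoothness nor uniqueness, and so covers cases where the sample average approximation is not asymptotically normal. The second estimates the allocation. Under uniqueness, a Hölder condition and moments of order above two, its first order conditions satisfy a central limit theorem with optimal covariance, however flat the problem is.

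## Introduction

Shortfall risk (Föllmer and Schied, 2002) is the cash needed to bring the expected penalized loss of a position below a threshold. For a system of $d$ institutions, one must also decide where this cash goes. In the approach of Biagini et al. (2019), it is given to the institutions before their losses $X$ are aggregated. The corresponding version of shortfall risk is the MSRM of Armenti et al. (2018),
$$R(X)=\inf\Big\{\sum_i m_i:\ E[l(X-m)]\le 0\Big\}.$$
In the differentiable case, an optimal allocation and its Lagrange multiplier form a root $z^*$ of a function $h(z)=E[H(X,z)]$.

Extending the univariate scheme of Dunkel and Weber (2010), Kaakaï, Matoussi and Tamtalini (2022) find this root by a Robbins–Monro algorithm projected on a box. Their Theorem 2.1 gives almost sure convergence when $z^*$ is interior to the box and the expected loss is differentiable and strictly convex. Their Theorem 2.3 gives asymptotic normality when, in addition, $h$ is $C^1$ and the noise has moments of order above two. The rate is $\sqrt n$ only under conditions tying the step size to the unknown Jacobian. The proof also uses a positive definite Hessian, which strict convexity does not guarantee (see Section 3.1).

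A curvature condition is also present in the general theory of efficient recursive estimation. This is so for averaging (Polyak and Juditsky, 1992), for constrained problems (Duchi and Ruan, 2021; Davis et al., 2024; Gao et al., 2025), and for streaming variance reduction (Frostig et al., 2015; Li et al., 2022; Jiang and Pananjady, 2026). Without curvature, the recursive regularization of Allen-Zhu (2018) and its successors make the first order conditions hold to accuracy $n^{-1/2}$ times logarithmic factors (Chen and Luo, 2024; Ji et al., 2026; Yoon and Loizou, 2026). These bounds give no limit law, and a logarithm is unavoidable in the worst case if each sample is queried once (Foster et al., 2019).

Two nonrecursive methods are available. The sample average approximation (SAA) stores the whole sample. Its optimal value has a limit law without curvature, but that law is in general biased and non-Gaussian when solutions are not unique (Shapiro, 1991). The Fourier method of Ben Hammouda and Nguyen (2026) can beat Monte Carlo rates, but it needs the characteristic function of $X$, whereas we only draw samples.

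In this paper we prove two central limit theorems with no curvature, growth or error bound condition. The first gives asymptotically exact confidence intervals of length $O(n^{-1/2})$ for $R(X)$ under second moments alone. The difficulty is that standard bounds for convex stochastic approximation leave a bias $O(n^{-1/2})$, as large as the fluctuations. We obtain $o(n^{-1/2})$ for every fixed law. The second theorem states that our estimator $Z_n$ of $z^*$ satisfies $\sqrt n\,h(Z_n)\Rightarrow\mathcal N(0,\Sigma^*)$, where $\Sigma^*$ is the covariance of $H(X,z^*)$. This yields the efficient Gaussian limit in regular cases, and nonstandard rates and limits in degenerate ones. To our knowledge, neither statement was known in this generality for a recursive algorithm.

Several ingredients are borrowed. We use the averaged primal-dual method of Nemirovski et al. (2009), and the proximal point method of Rockafellar (1976) with geometrically increasing regularization, as in Allen-Zhu (2018) and Feldman et al. (2020). The control variate follows Johnson and Zhang (2013) and Frostig et al. (2015). Weighting by inverse standard deviations to handle nonunique optimizers comes from Luedtke and van der Laan (2016). Bounding subgradient increments by convexity is in the spirit of Niemiro (1992).

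Section 1 recalls the MSRM. Section 2 presents the algorithms, the main results, their proofs and an efficiency bound. Section 3 treats two degenerate examples, and the Appendix collects standard tools.

## 1. Multivariate Shortfall Risk and its Lagrangian

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, $\Theta=\mathbb R^d\times[0,\infty)$, and $\Pi_K$ for the projection on a closed convex set $K$.

**Definition 1.1.** A loss function is a convex, coordinatewise nondecreasing function $l:\mathbb R^d\to\mathbb R$ with $\inf l<0$ and $l(x)\ge\mathbf 1\cdot x-c$ for some $c$. For a random vector $X$, put
$$f(m)=E[l(X-m)],\qquad R=R(X)=\inf\{\mathbf 1\cdot m:\ f(m)\le0\}.$$
The set $S$ of minimizers is the set of risk allocations.

Throughout, $\nabla l$ is a Borel selection of the subdifferential of $l$, and we assume:

**$(\mathcal A_l)$** (i) $E[l(X-m)^2]<\infty$ for every $m$; (ii) $S\neq\emptyset$.

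Condition (ii) holds for permutation invariant $l$ and $X$ in the associated Orlicz heart (Armenti et al., 2018, Theorem 3.4). By (i) and Lemma 4.1, $l(X-m)$ and $\nabla l(X-m)$ have a square integrable envelope when $m$ ranges over a bounded set.

Let $L(m,\lambda)=\mathbf 1\cdot m+\lambda f(m)$. As $t\to\infty$, $f(t\mathbf 1)$ decreases to $\inf l<0$, so Slater's condition holds. The saddle points of $L$ on $\Theta$ therefore form a nonempty closed convex set $\mathcal Z=S\times\Lambda$ (Rockafellar, 1970, Theorems 28.2 and 28.3). Since $\mathbf 1\cdot m$ is unbounded below, every $(m,\lambda)\in\mathcal Z$ has $\lambda>0$, and hence $f(m)=0$ and $L(m,\lambda)=R$.

For $z=(m,\lambda)$ and $z'=(m',\lambda')$ in $\Theta$, define
$$H(x,z)=\big(\lambda\nabla l(x-m)-\mathbf 1,\ l(x-m)\big),\qquad h(z)=E[H(X,z)],$$
$$G(z,z')=L(m,\lambda')-L(m',\lambda).$$
The gap $G$ is antisymmetric, convex in $z$ and concave in $z'$. Moreover, $z\in\mathcal Z$ if and only if $G(z,\cdot)\le0$ on $\Theta$.

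A *drift* at $z$ is a vector $p=(-\mathbf 1-\lambda q,\ f(m))$ with $q\in\partial f(m)$. In particular, $h(z)$ is a drift at $z$. Every drift at $z$ satisfies
$$p\cdot(z'-z)-G(z,z')=\lambda\big[f(m')-f(m)-q\cdot(m'-m)\big]\ge0.\tag{1.1}$$

For an affine function $\varepsilon$, put $\|\varepsilon\|=|\varepsilon(0)|+|\nabla\varepsilon|$. A subscript $\varepsilon$ means that $f$ is replaced by $f+\varepsilon$. Thus
$$h_\varepsilon(z)=h(z)+(-\lambda\nabla\varepsilon,\ \varepsilon(m)),\tag{1.2}$$
and (1.1) holds for $G_\varepsilon$ and the drifts of $f+\varepsilon$, with an unchanged right-hand side.

## 2. Systemic Risk Measures and Proximal Stochastic Algorithms

Let $(X_i)_{i\ge1}$ be i.i.d. copies of $X$. The letter $\xi$ denotes auxiliary copies, always drawn afresh. Put $B_k=\{2^k,\dots,2^{k+1}-1\}$, let $k(i)$ be the index of the block containing $i$, and fix any $z_0\in\Theta$.

**Localization.** This step replaces the known box. For each $k\ge0$, let $M_k=\lceil2^{k/2}\rceil$ and $\eta_k=M_k^{-2/3}$, and compute
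$$u_0=z_0,\qquad u_{t+1}=\Pi_\Theta[u_t+\eta_kH(\xi_{t+1},u_t)],\qquad \zeta_k=(a_k,b_k)=\frac1{M_k}\sum_{t<M_k}u_t .$$

**Proximal routine.** The inputs are a compact convex set $K=K_m\times K_\lambda\subset\Theta$, a point $c_1\in K$, a random field $Y$, a budget $N\ge3$ and a scale $\tau>0$. Put
$$J=\lceil\log^2N\rceil,\qquad\tau_j=2^{-j}\tau,\qquad N_j=\lceil N/j^2\rceil .$$
For $j=1,\dots,J$, start from $w_0=c_j$ and run, with fresh independent copies $Y_t$ of $Y$,
$$w_t=\Pi_K\Big[\big(1-\tfrac1t\big)w_{t-1}+\tfrac1t\big(c_j+\tau_jY_t(w_{t-1})\big)\Big],\quad 1\le t\le N_j,\qquad c_{j+1}=w_{N_j}.\tag{2.1}$$
The output is $\mathrm{Prox}(K,c_1,Y,N,\tau)=c_{J+1}$. It uses at most $3N$ copies of $Y$.

**Estimator of the risk measure.** Let $K_k=\{z\in\Theta:|m-a_k|\le1,\ |\lambda-b_k|\le1\}$. For $k\ge6$, use the samples $X_i$ in the first half of $B_{k-1}$ to compute
$$\hat z_k=(\hat m_k,\hat\lambda_k)=\mathrm{Prox}\big(K_k,\zeta_k,H(X,\cdot),N,\sqrt N\big),\qquad N=2^{k-4}.$$
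Let $s_k^2$ be the average of $\hat\lambda_k^2\,l(X_i-\hat m_k)^2$ over the second half of $B_{k-1}$, and let $\omega_k=1/(s_k+1/k)$. For $k<6$, take $\hat z_k=z_0$ and $\omega_k=1$. Define
$$\sigma_n=\frac n{\sum_{i\le n}\omega_{k(i)}},\qquad R_n=\frac{\sigma_n}{n}\sum_{i\le n}\omega_{k(i)}\Big[\mathbf 1\cdot\hat m_{k(i)}+\hat\lambda_{k(i)}\,l(X_i-\hat m_{k(i)})\Big].\tag{2.2}$$

**Estimator of the allocation.** Let $T_{x,a}(m)=l(x-a)-\nabla l(x-a)\cdot(m-a)$ be the tangent to $l(x-\cdot)$ at $a$. We maintain the $d+1$ coefficients of the affine function
$$\bar T_n=\frac1n\sum_{i\le n}T_{X_i,a_{k(i)}}.$$
With $I$ uniform on $\{1,\dots,n\}$ and independent of everything else, put
$$\varphi(m)=l(\xi-m)-T_{\xi,a_{k(I)}}(m)+\bar T_n(m),\qquad Y^n(z)=\big(-\mathbf 1-\lambda\nabla\varphi(m),\ \varphi(m)\big).$$
The main sample thus estimates the affine part of $f$, and the auxiliary draws estimate only the remainder.

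Let $\delta_n=e^{-\sqrt{\log n}}$. This sequence decays faster than any power of $1/\log n$ and more slowly than any power of $1/n$. With $(a,b)=\zeta_{k(n)}$ and $\Pi_0$ the projection on $\mathbf 1^\perp$, let
$$K^n=\{z\in\Theta:\ |\Pi_0(m-a)|\le1,\ |\mathbf 1\cdot(m-a)|\le\delta_n,\ |\lambda-b|\le\delta_n\}.$$
The set $\mathcal T$ of update times starts at $64$, and the successor of $n$ is $\lceil n+n/\log n\rceil$. Set $Z_0=z_0$ and
$$Z_n=(m_n,\lambda_n)=\begin{cases}\mathrm{Prox}\big(K^n,\zeta_{k(n)},Y^n,\ n/\log^2n,\ \sqrt n\log n\big),&n\in\mathcal T,\\ Z_{n-1},&n\notin\mathcal T.\end{cases}\tag{2.3}$$

Since $\mathcal T$ has $O(k)$ points in $B_k$, only $O(n/\log n)$ auxiliary draws are made up to time $n$. Both estimators therefore use $n+o(n)$ samples, none of which is stored. Computing $Z_n$ takes $n+o(n)$ evaluations of $(l,\nabla l)$, and computing $R_n$ takes at most $2n+o(n)$. Each projection costs $O(d)$, and the memory is $O(d\log n)$. No parameter depends on $l$ or on the law of $X$.

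### 2.1 Main Results

**Theorem 2.1 (Almost sure convergence).** *Under $(\mathcal A_l)$, $\operatorname{dist}(Z_n,\mathcal Z)\to0$ and $\mathbf 1\cdot m_n\to R$ almost surely.*

**Theorem 2.2 (Asymptotic normality of the risk estimator).** *Assume $(\mathcal A_l)$, and that $P(l(X-m)\ne0)>0$ for every $m\in S$. Then $(\sigma_n)$ is almost surely bounded away from $0$ and $\infty$, and*
$$\frac{\sqrt n\,(R_n-R)}{\sigma_n}\Rightarrow\mathcal N(0,1).$$
*If $\mathcal Z=\{(m^*,\lambda^*)\}$, then $\sigma_n^2\to(\lambda^*)^2E[l(X-m^*)^2]$ almost surely.*

For the allocation we add the following assumption.

**$(\mathcal A_{a.n.})$**

1. $S=\{m^*\}$.
2. Near $m^*$, $f$ is differentiable and $\nabla f$ is $\alpha$-Hölder for some $\alpha\in(0,1]$.
3. For some $\beta>0$, $E|l(X-m)|^{2+\beta}<\infty$ for all $m$ near $m^*$.

The multiplier is then unique, with $\nabla f(m^*)=-\mathbf 1/\lambda^*$. Write $z^*=(m^*,\lambda^*)$ and
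$$\Sigma^*=E[H(X,z^*)H(X,z^*)^\top],\qquad\bar H_n=\frac1n\sum_{i\le n}H(X_i,z^*).$$

**Theorem 2.3 (Asymptotic normality of the first order conditions).** *Under $(\mathcal A_l)$ and $(\mathcal A_{a.n.})$,*
$$h(Z_n)=-\bar H_n+o_P(n^{-1/2}).\tag{2.4}$$
*Consequently:*

1. $\sqrt n\,h(Z_n)\Rightarrow\mathcal N(0,\Sigma^*)$.
2. $\sqrt n\,(\mathbf 1\cdot m_n-R)\Rightarrow\mathcal N\big(0,(\lambda^*)^2E[l(X-m^*)^2]\big)$.
3. *If $h$ is differentiable at $z^*$ with invertible Jacobian $A$, then $\sqrt n\,(Z_n-z^*)\Rightarrow\mathcal N(0,A^{-1}\Sigma^*A^{-\top})$.*

**Remark 2.4.**

1. The hypotheses of the central limit theorem of Kaakaï et al. (2022) imply $(\mathcal A_{a.n.})$ with $\alpha=1$. We ask for more on one point only: having no box, we assume second moments at every $m$.
2. Theorem 2.2 allows $S$ to be unbounded, $f$ to have kinks, and the multiplier to be nonunique. In all these cases $R_n\pm1.96\,\sigma_n/\sqrt n$ is an asymptotic $95\%$ confidence interval. When the saddle point is unique, the limiting variance is that of SAA.
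3. The results are asymptotic and hold for each fixed law. We claim no uniformity over laws, and the schedules have not been tuned for moderate $n$.

### 2.2 Proof of Theorem 2.1

We first study the two building blocks.

**Proposition 2.5.** *There is a constant $C$ such that, almost surely, for all large $k$,*
$$|\zeta_k|\le C\qquad\text{and}\qquad G(\zeta_k,z)\le C(1+|z|^2)\,2^{-k/6}\quad\text{for all }z\in\Theta.\tag{2.5}$$
*In particular, $\operatorname{dist}(\zeta_k,\mathcal Z)\to0$.*

*Proof.* We drop the index $k$. Let $\Delta_t=H(\xi_{t+1},u_t)-h(u_t)$. By (1.1), for $z\in\Theta$,
$$|u_{t+1}-z|^2\le|u_t-z|^2-2\eta G(u_t,z)+2\eta\Delta_t\cdot(u_t-z)+\eta^2|H(\xi_{t+1},u_t)|^2.\tag{2.6}$$
Fix $z^\circ\in\mathcal Z$. Let $\varrho^2=|z_0-z^\circ|^2+3$, and let $\bar t$ be the first time at which $|u_t-z^\circ|>\varrho$. With sums over $s<t\wedge\bar t$, put
$$U_t=\eta\sum\Delta_s\cdot(u_s-z^\circ),\qquad V_t=\eta\sum\Delta_s,\qquad Q_t=\eta^2\sum|H(\xi_{s+1},u_s)|^2.$$
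Then $U$ and $V$ are martingales, and $E[U_M^2+|V_M|^2+Q_M]\le C\eta^2M=CM^{-1/3}$. This bound is summable in $k$. By the inequalities of Doob and Markov and the Borel–Cantelli lemma, $\max_{t\le M}|U_t|$, $|V_M|$ and $Q_M$ are at most $1$ for all large $k$.

For such $k$, sum (2.6) with $z=z^\circ$ and use $G(u_s,z^\circ)\ge0$. This gives $|u_{t\wedge\bar t}-z^\circ|\le\varrho$ for $t\le M$, so $\bar t>M$ and $|\zeta-z^\circ|\le\varrho$. Summing (2.6) for general $z$ and using the convexity of $G(\cdot,z)$, we get
$$2M^{1/3}G(\zeta,z)\le|z_0-z|^2+2|z-z^\circ|+3.$$
This proves (2.5). Every limit point $\zeta$ of $(\zeta_k)$ satisfies $G(\zeta,\cdot)\le0$, and so lies in $\mathcal Z$. ∎

The sequence $(\zeta_k)$ is independent of all other draws. **From now on we condition on it**, and treat it as a bounded deterministic sequence satisfying (2.5). Our conclusions then hold unconditionally by Fubini's theorem and dominated convergence. Constants $C<\infty$ and $\kappa\in(0,1)$ may depend on this sequence and may change from line to line.

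Consider the routine (2.1) with $E[Y(z)]=h_\varepsilon(z)$, for a fixed affine $\varepsilon$. Call $v$ a *residual* of $y\in K$ if
$$G_\varepsilon(y,z)\le v\cdot(y-z)\quad\text{for all }z\in K.\tag{2.7}$$
If $v,v'$ are residuals of $y,y'$, adding the two inequalities gives $(v-v')\cdot(y-y')\ge0$.

Write $c_j=(c_j^m,c_j^\lambda)$. The continuous, strongly convex-concave function
$$L_\varepsilon(m,\lambda)+\frac{|m-c_j^m|^2-|\lambda-c_j^\lambda|^2}{2\tau_j}$$
has a unique saddle point $y_j$ on $K$. Put
$$v_j=(c_j-y_j)/\tau_j,\qquad r_j=|v_j|,\qquad e_j=|c_{j+1}-y_j|.$$
The optimality conditions provide a drift $p_j$ of $f+\varepsilon$ at $y_j$ such that $\nu_j=v_j+p_j$ is normal to $K$ at $y_j$, that is, $\nu_j\cdot(z-y_j)\le0$ for $z\in K$. By (1.1), $v_j$ is a residual of $y_j$. Applying (1.1) at both $y_j$ and $w$ also gives
$$\mu_j(w):=(p_j-h_\varepsilon(w))\cdot(w-y_j)\ge0 .$$

**Proposition 2.6.** *We have $r_1\le2\operatorname{diam}(K)/\tau$ and*
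$$r_{j+1}^2\le r_j^2+4e_j^2/\tau_j^2.\tag{2.8}$$
*For every value of $c_j$,*
$$E[e_j^2\mid c_j]\le\frac{\tau_j^2}{N_j^2}\sum_{t=1}^{N_j}\chi_{j,t},\qquad\chi_{j,t}=\sup_{w\in K}\Big\{E|Y(w)-p_j|^2-\frac{2(t-1)}{\tau_j}\mu_j(w)\Big\},\tag{2.9}$$
*where the last expectation is over $Y$ only. In particular,*
$$E[e_j^2]\le C\tau_j^2j^2/N,\qquad E[r_j^2]\le C(\tau^{-2}+j^3/N),\tag{2.10}$$
*where $C$ depends only on $f$ and on bounds for $\|\varepsilon\|$, $\sup_K|w|$ and $\sup_KE|Y(w)|^2$.*

*Proof.* The bound on $r_1$ is immediate. Let $u=(c_{j+1}-y_j)/\tau_{j+1}$, so that $|u|=2e_j/\tau_j$ and $y_{j+1}-y_j=\tau_{j+1}(u-v_{j+1})$. Monotonicity of residuals gives $(v_{j+1}-v_j)\cdot(u-v_{j+1})\ge0$. Hence $v_{j+1}$ lies in the ball with diameter $[v_j,u]$, and
$$|v_{j+1}|\le\tfrac12\big(|v_j+u|+|v_j-u|\big)\le\big(|v_j|^2+|u|^2\big)^{1/2}.$$
This is (2.8).

Next, the point $(1-\frac1t)y_j+\frac1t(c_j+\tau_jp_j)=y_j+\tau_j\nu_j/t$ projects on $y_j$. Since $\Pi_K$ is nonexpansive,
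$$t\,|w_t-y_j|\le\big|(t-1)(w_{t-1}-y_j)+\tau_j(Y_t(w_{t-1})-p_j)\big|.$$
Squaring and taking expectations given $c_j$ yields
$$t^2E|w_t-y_j|^2\le(t-1)^2E|w_{t-1}-y_j|^2+\tau_j^2\chi_{j,t},$$
which sums to (2.9). Finally, drifts are bounded on $K$ and $\mu_j\ge0$, so $\chi_{j,t}\le C$. Together with (2.8), this gives (2.10). ∎

*Proof of Theorem 2.1.* Let $\varepsilon_n=\bar T_n-E\bar T_n$ and $\Omega_n=\{\|\varepsilon_n\|\le n^{-1/3}\}$. By independence, $E\|\varepsilon_n\|^2\le C/n$, so $P(\Omega_n^c)\le Cn^{-1/3}$.

Let $E_n$ denote expectation given $X_1,\dots,X_n$. Then $E_n\varphi=f+\varepsilon_n$ and $E_nY^n=h_{\varepsilon_n}$. On $\Omega_n$ we also have $\sup_{K^n}E_n|Y^n(w)|^2\le C$. For the run (2.3), the bounds (2.10) give, on $\Omega_n$,
$$\max_{j\le J}E_n[r_j^2]\le C\,\frac{\log^8n}{n},\qquad E_n[e_J^2]=O(n^{-s})\ \text{ for every }s>0.\tag{2.11}$$
Every negative power of $n$ is summable over $\mathcal T$. So $\|\varepsilon_n\|$, $r_J$ and $e_J$ tend to $0$ almost surely along $\mathcal T$.

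The sequence $(Z_n)$ is bounded. Take a subsequence of $\mathcal T$ along which $Z_n\to(m,\lambda)$ and $\zeta_{k(n)}\to(a,b)\in\mathcal Z$. Since $\delta_n\to0$, we have $\lambda=b$ and $\mathbf 1\cdot m=\mathbf 1\cdot a=R$. Apply (2.7) with $y=y_J$ and $z=\zeta_{k(n)}$, and pass to the limit. We obtain $L(m,b)\le L(a,b)=R$, so $f(m)\le0$. Hence $m\in S$ and $(m,\lambda)\in\mathcal Z$. ∎

### 2.3 Proof of the asymptotic normality of the risk estimator

Here $\varepsilon=0$. The next lemma shows that the error in the Lagrangian is at most a residual times a distance, and that this distance vanishes.

**Lemma 2.7.**

1. *If $y,y'\in K_k$ have residuals $v,v'$, then $|L(y)-L(y')|\le(|v|+|v'|)\,|y-y'|$.*
2. *If points $y^k\in K_k$ have residuals tending to $0$, then $\operatorname{dist}(y^k,\mathcal Z\cap K_k)\to0$.*

*Proof.* 1. Write $y=(m,\lambda)$ and $y'=(m',\lambda')$. The point $z=(m',\lambda)$ lies in $K_k$, and $L(y)-L(y')=G(y,z)+G(y',z)$. Apply (2.7) to both terms, then exchange $y$ and $y'$.

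2. Passing to subsequences, we may assume that $y^k\to y$ and $\zeta_k\to z^\circ\in\mathcal Z$. Each $z\in\Theta$ with $|z-z^\circ|\le1/2$ eventually lies in $K_k$, so $G(y,z)\le0$. On the other hand, $G(y,z^\circ)\ge0$. The concave function $G(y,\cdot)$ thus has a local, hence global, maximum equal to $0$ at $z^\circ$. Therefore $y\in\mathcal Z$. For each $t\in(0,1)$, the point $(1-t)y+tz^\circ$ belongs to $\mathcal Z$, and to $K_k$ for large $k$. Letting $t\to0$ proves the claim. ∎

**Proposition 2.8.** *Under $(\mathcal A_l)$, $\operatorname{dist}(\hat z_k,\mathcal Z)\to0$ almost surely, and $E|L(\hat z_k)-R|=o(2^{-k/2})$.*

*Proof.* In the $k$-th run, $N=2^{k-4}$ and $\tau=\sqrt N$, so (2.10) reads
$$E[e_j^2]\le Cj^24^{-j},\qquad E[r_j^2]\le Cj^3/N.\tag{2.12}$$
By summability in $k$, the quantities $r_J$, $e_J$ and, for each fixed $j$, $r_j$ tend to $0$ almost surely. Lemma 2.7(2) applied to $y_J$ gives the first assertion.

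Fix $j_0$, and let $d_k=\operatorname{dist}(y_{j_0},\mathcal Z\cap K_k)$. For large $k$ this distance is bounded, and it tends to $0$ almost surely by Lemma 2.7(2). Hence $E[d_k^2]\to0$. Points of $\mathcal Z\cap K_k$ have residual $0$ and Lagrangian value $R$. By Lemma 2.7(1) and the Cauchy–Schwarz inequality,
$$E|L(y_{j_0})-R|\le E[r_{j_0}d_k]=o(N^{-1/2}).$$

The later stages change the Lagrangian very little. Indeed $|y_{j+1}-y_j|\le e_j+\tau_{j+1}r_{j+1}$, so Lemma 2.7(1) and (2.12) give
$$E|L(y_{j+1})-L(y_j)|\le E\big[(r_j+r_{j+1})(e_j+\tau_{j+1}r_{j+1})\big]\le Cj^32^{-j}N^{-1/2}.$$
Finally, $L$ is locally Lipschitz, so $E|L(\hat z_k)-L(y_J)|\le CJ2^{-J}=o(N^{-1/2})$. Altogether,
$$\limsup_k\sqrt N\,E|L(\hat z_k)-R|\le C\sum_{j\ge j_0}j^32^{-j},$$
with $C$ independent of $j_0$. Let $j_0\to\infty$. ∎

*Proof of Theorem 2.2.* The function $\sigma(z)=\lambda\,E[l(X-m)^2]^{1/2}$ is continuous, and it is positive on $\mathcal Z$. The points $\hat z_k$ stay in a compact set and approach $\mathcal Z$. Hence, almost surely, $f(\hat m_k)\to0$ and $\sigma(\hat z_k)$ eventually stays in a compact subset of $(0,\infty)$.

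The sum defining $s_k^2$ has $2^{k-2}$ terms. It is the difference of the partial sums over $i<2^k$ and $i<3\cdot2^{k-2}$. The uniform law of large numbers (Theorem 4.2) therefore gives $s_k-\sigma(\hat z_k)\to0$, so $\omega_k\sigma(\hat z_k)\to1$ almost surely. This proves the statements on $\sigma_n$, and shows that $\bar\omega=\sup_k\omega_k$ is almost surely finite.

For $i\in B_k$, put $U_i=\omega_k\hat\lambda_k\big(l(X_i-\hat m_k)-f(\hat m_k)\big)$. By (2.2),
$$\frac{\sqrt n(R_n-R)}{\sigma_n}=\frac1{\sqrt n}\sum_{i\le n}U_i+\frac1{\sqrt n}\sum_{i\le n}\omega_{k(i)}\big(L(\hat z_{k(i)})-R\big).$$
The second term is at most $\bar\omega\,n^{-1/2}\sum_{k\le k(n)}2^k|L(\hat z_k)-R|$ in absolute value. It is $o_P(1)$ by Proposition 2.8.

The pair $(\hat z_k,\omega_k)$ depends only on $(X_i)_{i<2^k}$, and $\omega_k\le k+1$. So the $U_i$ are square integrable martingale differences. Their conditional variances $\omega_k^2\big(\sigma(\hat z_k)^2-\hat\lambda_k^2f(\hat m_k)^2\big)$ tend to $1$ almost surely.

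By Lemma 4.1, $|U_i|\le\omega_{k(i)}\Gamma(X_i)$ with $\Gamma(X)\in L^2$. Put $\psi(t)=E[\Gamma(X)^2;\ \Gamma(X)>t]$. The conditional Lindeberg sum at level $\epsilon$ is at most $\bar\omega^2\psi(\epsilon\sqrt n/\bar\omega)$, which tends to $0$ almost surely. Theorem 4.3 concludes the proof. ∎

### 2.4 Proof of the asymptotic normality of the first order conditions

Assume $(\mathcal A_{a.n.})$. We must improve the bound (2.11) on $r_J^2$ to $o(1/n)$. Put
$$T^*(m)=E[T_{X,m^*}(m)]=\frac{R-\mathbf 1\cdot m}{\lambda^*},\qquad D=f-T^*\ge0,\qquad\Psi(m)=D(m)+|\mathbf 1\cdot m-R|.$$
Then $G(z,z^*)=\lambda^*D(m)$, and the continuous function $\Psi$ vanishes only at $m^*$. Let
$$W(x,m)=|\nabla l(x-m)-\nabla l(x-m^*)|.$$
The next lemma bounds $W$ in terms of $\Psi(m)$. This matters because $\Psi(a_k)$ decays geometrically in $k$, whereas no rate is available for $|a_k-m^*|$.

**Lemma 2.9.** *There is $\theta\in(0,1)$ such that, for $m$ in any bounded set and $q\in\partial f(m)$,*
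$$E[W(X,m)^2]+|q-\nabla f(m^*)|^2\le C\,\Psi(m)^\theta.$$

*Proof.* The function $D_x=l(x-\cdot)-T_{x,m^*}$ is convex and nonnegative, and $ED_X=D$. It has a subgradient of norm $W(x,m)$ at $m$. Let $(\mathsf e_i)$ be the canonical basis. The subgradient inequality at the points $m\pm t\mathsf e_i$, together with $D_x\ge0$, gives for $t>0$
$$t\,W(x,m)\le\sum_{i=1}^d\big[D_x(m+t\mathsf e_i)+D_x(m-t\mathsf e_i)\big].$$
Take expectations, with $m$ close to $m^*$ and $t$ small. In the expansion of $D$ at $m$ the first order terms cancel, so
$$E[W(X,m)]\le C\big(D(m)/t+t^\alpha\big).$$
Choose $t=D(m)^{1/(1+\alpha)}$, or let $t\to0$ if $D(m)=0$. We get $E[W(X,m)]\le CD(m)^{\alpha/(1+\alpha)}$. By Hölder's inequality and Lemma 4.1,
$$E[W^2]\le(E W)^{\frac\beta{1+\beta}}\big(E[W^{2+\beta}]\big)^{\frac1{1+\beta}}\le CD(m)^\theta,\qquad\theta=\frac{\alpha\beta}{(1+\alpha)(1+\beta)}.$$
Near $m^*$ we have $q=-E[\nabla l(X-m)]$, so $|q-\nabla f(m^*)|^2\le E[W^2]$. On the rest of the bounded set, the left-hand side of the lemma is bounded and $\Psi$ is bounded below by a positive constant. ∎

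By convexity, $0\le D_x(m)\le W(x,m)|m-m^*|$. The affine function $T_{x,a}-T_{x,m^*}$ has value $D_x(a)$ at $a$ and a slope of norm $W(x,a)$. Hence $\|T_{x,a}-T_{x,m^*}\|\le CW(x,a)$ for bounded $a$.

*Proof of Theorem 2.3.* Until Step 5, $n$ is a large element of $\mathcal T$.

**Step 1: accuracy of the localization.** Let $\epsilon_k=2^{-k/6}$. Apply (2.5) with $z=(m^*,\lambda)$ for $\lambda=0,\lambda^*,2\lambda^*$. The three numbers
$$\mathbf 1\cdot a_k-R,\qquad\lambda^*D(a_k),\qquad2\lambda^*D(a_k)-(\mathbf 1\cdot a_k-R)$$
are then at most $C\epsilon_k$, so $\Psi(a_k)\le C\epsilon_k$.

Next take $z=(m^*+t\mathbf 1,\lambda^*)$ with $|t|$ small. Since $L(a_k,\lambda^*)\ge R$, we get
$$td\,(b_k/\lambda^*-1)\le C\epsilon_k+C|t|^{1+\alpha}.$$
The choices $t=\pm\epsilon_k^{1/(1+\alpha)}$ give $|b_k-\lambda^*|\le C\epsilon_k^{\alpha/(1+\alpha)}$. With Lemma 2.9, it follows that
$$\Psi(a_{k(n)})+|b_{k(n)}-\lambda^*|+\frac1n\sum_{i\le n}E\|T_{X,a_{k(i)}}-T_{X,m^*}\|^2\le Cn^{-\kappa}.\tag{2.13}$$
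Recall that $a_k\to m^*$ and $n^{-\kappa}=o(\delta_n)$. Thus $K^n$ contains the ball of radius $\delta_n/(2\sqrt d)$ around $z^*$. Moreover, on $K^n$ we have $|\mathbf 1\cdot m-R|+|\lambda-\lambda^*|\le4\delta_n$, and in particular $\lambda\ge\lambda^*/2$.

**Step 2: the proximal points.** In Steps 2 to 4 we work on $\Omega_n$. Write $y_j=(m',\lambda')$ and
$$p_j=\big(-\mathbf 1-\lambda'(q+\nabla\varepsilon_n),\ f(m')+\varepsilon_n(m')\big),\qquad q\in\partial f(m').$$
By (1.1), $G_{\varepsilon_n}(y_j,z^*)\le(v_j-\nu_j)\cdot(y_j-z^*)$. The ball found in Step 1 gives $\nu_j\cdot(y_j-z^*)\ge\delta_n|\nu_j|/(2\sqrt d)$. Hence
$$D(m')+\delta_n|\nu_j|\le C(r_j+n^{-1/3}),\qquad\Psi(m')\le C(r_j+\delta_n).\tag{2.14}$$

**Step 3: the noise is small.** Let $w=(m,\lambda)\in K^n$, and decompose
$$\varphi=D_\xi-\big(T_{\xi,a_{k(I)}}-T_{\xi,m^*}\big)+\big(\bar T_n-T^*\big)+T^*.$$
The value and slope of the first term at $m$ are $O(W(\xi,m))$. The second term has mean square norm $O(n^{-\kappa})$ by (2.13). The third is $\varepsilon_n$ plus the mean of the second, so its norm is $O(n^{-\kappa})$. Replacing $\varphi$ by $T^*$ in $Y^n(w)$ gives $((\lambda/\lambda^*-1)\mathbf 1,\,T^*(m))$, which is $O(\delta_n)$. By Lemma 2.9, we obtain the first of the bounds
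$$E_n|Y^n(w)|^2\le C\big(\Psi(m)^\theta+\delta_n\big),\qquad|p_j|^2\le C\big(\Psi(m')^\theta+\delta_n\big).$$
The second follows from the formula for $p_j$, Lemma 2.9 and $|f|\le C\Psi$.

Adding (1.1) at $y_j$ and at $w$ gives
$$\mu_j(w)\ge\lambda'\big[D(m)-D(m')-(q-\nabla f(m^*))\cdot(m-m')\big].$$
Therefore $\Psi(m)\le C\big(\mu_j(w)+\Psi(m')^{\theta/2}+\delta_n\big)$. With (2.14), for each fixed value of $c_j$,
$$E_n|Y^n(w)-p_j|^2\le C\mu_j(w)^\theta+C(r_j+\delta_n)^{\theta^2/2}.$$

If $t-1\ge n^{3/4}$, then $(t-1)/\tau_j\ge n^{1/5}$. Since $\sup_{\mu\ge0}(C\mu^\theta-2n^{1/5}\mu)=O(n^{-\kappa})$, it follows that
$$\chi_{j,t}\le C(r_j+\delta_n)^{\theta^2/2}.$$
The other indices $t$ satisfy $\chi_{j,t}\le C$. They form a fraction $O(n^{-\kappa})$ of the stage, because $N_j\ge n/(C\log^6n)$. By (2.9), Jensen's inequality and (2.11),
$$E_n[e_j^2]/\tau_j^2\le C\delta_n^{\theta^2/2}/N_j.$$
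Summing (2.8), we obtain
$$E_n[r_J^2]\le\frac C{n\log^2n}+C\delta_n^{\theta^2/2}\,\frac{\log^8n}n\le\frac C{n\log^2n}.\tag{2.15}$$

**Step 4: the constraints are inactive.** By (2.11) and (2.15), the event
$$\Omega_n'=\Omega_n\cap\{r_J\le(n\log n)^{-1/2},\ e_J\le n^{-1/\alpha}\}$$
has probability tending to $1$. Work on $\Omega_n'$ with $j=J$.

By (2.14), $D(m')$ and $\nu_J$ are $O(n^{-1/4})$, and so is $p_J=\nu_J-v_J$. The last coordinate of $p_J$ gives $f(m')=O(n^{-1/4})$. Since $T^*=f-D$, we get $\Psi(m')=O(n^{-1/4})$. In particular, $m'\to m^*$ uniformly on $\Omega_n'$, and $q=-\mathbf 1/\lambda^*+O(n^{-\kappa})$ by Lemma 2.9. The first $d$ coordinates of $p_J$ then give $\lambda'=\lambda^*+O(n^{-\kappa})$.

In view of (2.13), $y_J$ is interior to $K^n$, so $\nu_J=0$. As $f$ is differentiable at $m'$, this means that $h_{\varepsilon_n}(y_J)=p_J=-v_J$. Also, $h$ is $\alpha$-Hölder near $z^*$, so $|h(Z_n)-h(y_J)|\le Ce_J^\alpha\le C/n$. Now use (1.2), $y_J\to z^*$ and $\|\varepsilon_n\|=O_P(n^{-1/2})$ to obtain
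$$h(Z_n)=-\big(-\lambda^*\nabla\varepsilon_n,\ \varepsilon_n(m^*)\big)+o_P(n^{-1/2}).$$

**Step 5: conclusion.** Let $\varepsilon_n^*=\frac1n\sum_{i\le n}T_{X_i,m^*}-T^*$. Then $(-\lambda^*\nabla\varepsilon_n^*,\,\varepsilon_n^*(m^*))=\bar H_n$. By independence and (2.13), $E\|\varepsilon_n-\varepsilon_n^*\|^2\le Cn^{-1-\kappa}$. This proves (2.4) along $\mathcal T$.

For general $n$, let $n'\le n$ be the last update time. Then $n'/n\to1$ and
$$E|\bar H_n-\bar H_{n'}|^2=(1/n'-1/n)\operatorname{tr}\Sigma^*=o(1/n).$$
So (2.4) holds along all integers, and assertion 1 follows from the classical central limit theorem.

By (1.1) and Theorem 2.1,
$$0\le\lambda^*D(m_n)\le h(Z_n)\cdot(z^*-Z_n)=o_P(n^{-1/2}).$$
The last coordinate of (2.4) then gives
$$\mathbf 1\cdot m_n-R=\lambda^*\big(D(m_n)-f(m_n)\big)=\frac{\lambda^*}n\sum_{i\le n}l(X_i-m^*)+o_P(n^{-1/2}),$$
which proves assertion 2.

For assertion 3, write $h(Z_n)=A(Z_n-z^*)+o(|Z_n-z^*|)$. Since $A$ is invertible, $Z_n-z^*=O_P(n^{-1/2})$, and then $Z_n-z^*=-A^{-1}\bar H_n+o_P(n^{-1/2})$. ∎

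### 2.5 Efficiency

The covariance $\Sigma^*$ cannot be improved, even when the Jacobian is singular or does not exist. For $u\in\mathbb R^{d+1}$, let $P_u$ have density proportional to $1+\tanh(u\cdot H(x,z^*))$ with respect to the law of $X$. Let $h_u(z)$ be the mean of $H(\cdot,z)$ under $P_u$, and let $E_{n,u}$ denote expectation when all samples have law $P_{u/\sqrt n}$.

**Proposition 2.10.** *Assume $(\mathcal A_l)$ and $(\mathcal A_{a.n.})$, with $\Sigma^*$ invertible. Let $g\ge0$ be bounded, uniformly continuous and even, with convex sublevel sets. Every estimator $\tilde Z_n$ based on $n$ samples and consistent for $z^*$ under $P_0$ satisfies*
$$\sup_{U\text{ finite}}\ \liminf_n\ \max_{u\in U}\ E_{n,u}\Big[g\big(\sqrt n\,h_{u/\sqrt n}(\tilde Z_n)\big)\Big]\ge\int g\,d\mathcal N(0,\Sigma^*).$$
*For $Z_n$, which uses $n+o(n)$ samples, the expectation converges to the right-hand side for every $u$.*

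*Proof.* At $u=0$, the density of $P_u$ is differentiable in $L^2(P_0)$ with derivative $H(\cdot,z^*)$. The family is therefore differentiable in quadratic mean, with information $\Sigma^*$. Uniformly for bounded $z$,
$$h_u(z)=h(z)+E[H(X,z)H(X,z^*)^\top]u+o(|u|).$$
By Lemma 2.9, the matrix on the right tends to $\Sigma^*$ as $z\to z^*$. Consistency persists under $P_{u/\sqrt n}$ by contiguity, so
$$\sqrt n\,h_{u/\sqrt n}(\tilde Z_n)=\sqrt n\,h(\tilde Z_n)+\Sigma^*u+o_P(1).\tag{2.16}$$
The lower bound is now Theorem 4.4, applied to $-h(\tilde Z_n)$ as an estimator of the parameter $u\mapsto\Sigma^*u$.

For $Z_n$, the $o(n)$ auxiliary draws change the log-likelihood ratio by $o_P(1)$. Hence (2.4) and (2.16) hold under $P_{u/\sqrt n}$ by contiguity. Le Cam's third lemma gives $\sqrt n\,\bar H_n\Rightarrow\mathcal N(\Sigma^*u,\Sigma^*)$, and therefore $\sqrt n\,h_{u/\sqrt n}(Z_n)\Rightarrow\mathcal N(0,\Sigma^*)$. ∎

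## 3. Examples

In both examples, $d=2$, the coordinates $X^{(1)},X^{(2)}$ are i.i.d. and symmetric, and
$$l(x)=\sum_{i=1}^2\big(x^{(i)}+(x^{(i)})^+\big)-2E[(X^{(1)})^+].$$
In both, $f(0)=0$ and $\nabla f(0)=-\frac32\mathbf 1$. Hence $0\in S$, $R=0$ and $\lambda^*=2/3$.

### 3.1 A flat expected loss

Let $X^{(1)}$ have density proportional to $|t|^\gamma e^{-t^2}$, with $\gamma>0$. The odd function $F(t)=P(X^{(1)}\le t)-\frac12$ satisfies $F(t)\sim c_\gamma\operatorname{sgn}(t)|t|^{\gamma+1}$ near $0$, with $c_\gamma>0$. The first two coordinates of $h$ are $\lambda(\frac32-F(m^{(i)}))-1$.

Here $f$ is strictly convex, $h$ is $C^1$ and all moments are finite, so the stated hypotheses of Theorem 2.3 in Kaakaï et al. (2022) hold. However, $u=(1,-1,0)$ satisfies $u^\top A=0$ and $u^\top\Sigma^*u=2/9$. The covariance integral $\int_0^\infty e^{cAt}\Sigma^*e^{cA^\top t}dt$ in that theorem therefore diverges.

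Our Theorem 2.3 applies, and gives
$$\sqrt n\big(F(m_n^{(1)})-F(m_n^{(2)})\big)\Rightarrow\mathcal N(0,\tfrac12),\qquad m_n^{(1)}+m_n^{(2)}=O_P(n^{-1/2}).$$
Since $F$ is odd and $F'(t)\to0$ as $t\to0$, we have $F(m_n^{(2)})=-F(m_n^{(1)})+o_P(n^{-1/2})$. Thus
$$n^{1/(2\gamma+2)}\,m_n^{(1)}\Rightarrow\operatorname{sgn}(V)\,|V/c_\gamma|^{1/(\gamma+1)},\qquad V\sim\mathcal N(0,\tfrac18).$$
For $\gamma=2$, each individual allocation converges at rate $n^{1/6}$ to a non-Gaussian limit, while the total capital is asymptotically normal at rate $\sqrt n$.

### 3.2 Nonunique allocations

Let $X^{(1)}=\pm1$ with probability $1/2$. On $[-1,1]^2$ we have $f(m)=-\frac32\mathbf 1\cdot m$, and $S=\{(t,-t):|t|\le1\}$. If $\pi_i$ is the empirical frequency of $X^{(i)}=1$, the empirical counterpart of $f$ on this square is
$$-\tfrac32\,\mathbf 1\cdot m+\sum_{i=1}^2\big(\pi_i-\tfrac12\big)\big(3-m^{(i)}\big).$$
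The SAA limit is $\lambda^*$ times the minimum over $S$ of the limiting noise (Shapiro, 1991). Here this gives
$$\sqrt n\,R_n^{\mathrm{SAA}}\Rightarrow2(V_1+V_2)-\tfrac23|V_1-V_2|,\qquad V_1,V_2\ \text{i.i.d. }\mathcal N(0,\tfrac14).$$
This limit is non-Gaussian with negative mean, so SAA understates the required capital on the scale $n^{-1/2}$. By contrast, Theorem 2.2 applies and gives $\sqrt n\,R_n/\sigma_n\Rightarrow\mathcal N(0,1)$.

## 4. Appendix

### 4.1 Envelopes of convex functions

**Lemma 4.1.** *Let $Q$ be a closed cube, $Q'$ the concentric cube of half its size, and $s\ge1$. If $l(X-m)\in L^s$ for all $m\in Q$, there is a function $\Gamma$ with $\Gamma(X)\in L^s$ such that $|l(x-m)|+|\nabla l(x-m)|\le\Gamma(x)$ for all $x$ and all $m\in Q'$.*

*Proof.* Let $m_0$ be the centre of $Q$, and let $\Gamma_0(x)$ be the maximum of $l(x-\cdot)$ over its vertices. By convexity and reflection through $m_0$,
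$$2l(x-m_0)-\Gamma_0(x)\le l(x-m)\le\Gamma_0(x)\qquad\text{for }m\in Q.$$
A subgradient at a point of $Q'$ is bounded by the oscillation over $Q$ divided by the distance from $Q'$ to $\partial Q$. ∎

### 4.2 Limit theorems

**Theorem 4.2** (van der Vaart, 1998, Example 19.8). *Let $F(x,z)$ be measurable in $x$ and continuous in $z$ on a compact set, with an integrable envelope. Then $\frac1n\sum_{i\le n}F(X_i,z)\to E[F(X,z)]$ uniformly in $z$, almost surely.*

**Theorem 4.3** (Hall and Heyde, 1980, Corollary 3.1). *Let $(U_i)$ be square integrable martingale differences for a filtration $(\mathcal F_i)$. Suppose that, in probability and for each $\epsilon>0$,*
$$\frac1n\sum_{i\le n}E[U_i^2\mid\mathcal F_{i-1}]\to1,\qquad\frac1n\sum_{i\le n}E\big[U_i^2\,1_{\{|U_i|>\epsilon\sqrt n\}}\mid\mathcal F_{i-1}\big]\to0.$$
*Then $n^{-1/2}\sum_{i\le n}U_i\Rightarrow\mathcal N(0,1)$.*

**Theorem 4.4** (van der Vaart, 1998, Theorem 8.11). *Let $(P_u)$ be differentiable in quadratic mean at $0$, with invertible information $\mathcal I$. Let $B$ be a matrix, and let $g\ge0$ be even with convex sublevel sets. Any estimators $\hat\vartheta_n$ based on $n$ samples satisfy*
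$$\sup_{U\text{ finite}}\liminf_n\max_{u\in U}E_{n,u}\big[g(\sqrt n\,\hat\vartheta_n-Bu)\big]\ge\int g\,d\mathcal N(0,B\mathcal I^{-1}B^\top).$$

## References

- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Armenti, Y., Crépey, S., Drapeau, S., & Papapantoleon, A. (2018). Multivariate shortfall risk allocation and systemic risk. *SIAM J. Financial Math.*, 9.
- Ben Hammouda, C., & Nguyen, T. N. (2026). Single- and multi-level Fourier-RQMC methods for multivariate shortfall risk. arXiv:2602.06424.
- Biagini, F., Fouque, J.-P., Frittelli, M., & Meyer-Brandis, T. (2019). A unified approach to systemic risk measures via acceptance sets. *Math. Finance*, 29.
- Chen, L., & Luo, L. (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.*, 25.
- Davis, D., Drusvyatskiy, D., & Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 52.
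- Duchi, J., & Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 49.
- Dunkel, J., & Weber, S. (2010). Stochastic root finding and efficient estimation of convex risk measures. *Oper. Res.*, 58.
- Feldman, V., Koren, T., & Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. *STOC*.
- Föllmer, H., & Schied, A. (2002). Convex measures of risk and trading constraints. *Finance Stoch.*, 6.
- Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., & Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Frostig, R., Ge, R., Kakade, S., & Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Gao, Y., Ng, M., Mahoney, M., & Na, S. (2025). Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948.
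- Hall, P., & Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Ji, Y., Lan, G., & Zhu, J. (2026). Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
- Jiang, L., & Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
- Johnson, R., & Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Kaakaï, S., Matoussi, A., & Tamtalini, A. (2022). Estimation of systemic shortfall risk measure using stochastic algorithms. arXiv:2211.16159.
- Li, C. J., Mou, W., Wainwright, M., & Jordan, M. (2022). ROOT-SGD: sharp nonasymptotics and near-optimal asymptotics in a single algorithm. arXiv:2008.12690.
- Luedtke, A., & van der Laan, M. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44.
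- Nemirovski, A., Juditsky, A., Lan, G., & Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19.
- Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 20.
- Polyak, B., & Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, 30.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Yoon, T., & Loizou, N. (2026). Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.
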